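# Size-Independent Convergence of Sensitivity-Based Distributed Programming Without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SBDP+ method of Pierer von Esch, Völz and Graichen solves graph-structured nonlinear programs by local minimizations and an exchange of sensitivities. Its convergence theorem needs linearly independent constraints, strict complementarity and a compatible decomposition, and it holds in a Euclidean ball of unspecified size. We propose a variant with the same communication cost and prove linear convergence under the ordinary second-order sufficient condition alone. It suffices that each agent starts within a distance $r$ of its own part of a solution. The radius $r$ and the step size depend only on local smoothness, degree and second-order constants, and not on the number of agents or on a rank condition. We show that SBDP+ has no such radius. We also prove agent-wise error bounds that decay exponentially with graph distance, and a lower bound showing that their dependence on graph growth is unavoidable.

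## I. Introduction

Distributed methods for non-convex nonlinear programs (NLPs) are intended for networks with many agents, but their convergence theory usually treats one fixed problem. This hides two difficulties. First, a Euclidean ball of radius $r$ leaves each of $M$ agents an initial error of only about $r/\sqrt M$. Second, a single redundant or weakly active constraint anywhere in the network violates the usual regularity assumptions.

The local theory of ALADIN [4] and of decentralized sequential quadratic programming (SQP) [5] assumes a regular solution. A recent analysis of ADMM [6] treats linear couplings under a strong second-order condition. Fernández and Solodov [7] need only the ordinary second-order sufficient condition (SOSC), but their augmented Lagrangian method minimizes over all variables jointly in each iteration.

Bounds that are uniform in the network size are known for the sensitivity of solutions [8], [11]. In the non-convex case [8], they require uniform versions of the linear independence constraint qualification (LICQ) and the strong SOSC. Related algorithms are the overlapping SQP method of Ni et al. [9] for equality constraints under a uniform LICQ, and the method of [10] for convex problems. Both assume graphs of polynomial growth.

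Sensitivity-based distributed programming (SBDP) [2], [12] needs neither overlaps nor a coordinator, but it requires weak coupling. Its asynchronous version for optimal control converges in a block-maximum norm if the horizon is short [3]. SBDP+ [1] removes the coupling restriction. It converges locally and linearly under the LICQ, strict complementarity (SC), a constraint compatible decomposition (CCD, that is, the LICQ in each agent's own variables) and a positive definite Hessian of the Lagrangian [1, Thm. 1]. A third exchange per iteration relaxes the last condition to the SOSC [1, Thm. 2].

This paper strengthens both theorems by means of a variant that we call *anchored SBDP*.

1. **Hypotheses.** The SOSC on the critical cone suffices, with two exchanges per iteration. The LICQ, SC and CCD are dropped, and multipliers may be non-unique.
2. **Region of convergence.** The region is a product of balls, one per agent. Their radius is independent of $M$ on all graphs of bounded degree, including trees and expanders. This is false for SBDP+.
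3. **Localization.** The influence of an initial error, an inexact solve or a faulty agent decays exponentially with distance.

Several of the tools are classical. The local problems use Rockafellar's augmented Lagrangian [13], and for small steps the iteration is close to a projected form of the augmented primal-dual gradient method studied for convex problems in [14], [17]. The cross term in the Lyapunov function follows Qu and Li [14], the error bound is a weighted form of Hoffman's [15], and exponential weights go back to Combes and Thomas [16]. The additional ingredient is to confine each agent to a fixed set around its initial guess. This controls the nonlinear remainders agent by agent without destroying the Lyapunov decrease.

Section II states the problem, Section III develops the method, and Section IV contains the main theorem. Section V treats perturbations and the lower bound, Section VI gives examples, and Section VII concludes. The proofs are in the Appendix.

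*Notation:* $[v]_k$ is the $k$-th component of $v$, and $v_i$ is the block of agent $i$. The Euclidean and spectral norms are $\|\cdot\|$, and $\|v\|_{\max}:=\max_i\|v_i\|$. For a closed convex set $X$, the projection is $\Pi_X$ and the normal cone is $N_X$.

## II. Problem Statement

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $M$ agents, neighbor sets $\mathcal N_i$ and graph distance $d_{ij}$. As in [1], the central NLP is

$$
\min_x\ \sum_{i\in\mathcal V}f_i(x_i,x_{\mathcal N_i})\quad\text{s.t.}\quad g_i(x_i,x_{\mathcal N_i})=0,\quad h_i(x_i,x_{\mathcal N_i})\le0,\quad i\in\mathcal V, \tag{1}
$$

with $x_i\in\mathbb R^{n_i}$. We stack the constraints of agent $i$ as $c_i=(g_i,h_i)$. Their multiplier $z_i$ lies in the cone $Z_i$ of vectors whose inequality components are nonnegative. Let $Z=\prod_iZ_i$, $p=(x,z)$ and

$$
L_i(x,z_i)=f_i(x_i,x_{\mathcal N_i})+z_i^\top c_i(x_i,x_{\mathcal N_i}),\qquad L=\sum_iL_i .
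$$

In one *exchange*, each agent sends one message to each neighbor. The goal is that each agent computes its part of a Karush-Kuhn-Tucker (KKT) point of (1), starting from a guess $p^0$ with $z^0\in Z$.

## III. Algorithmic Development

### A. Modified local NLPs

The method has a penalty $\gamma$, a step size $\alpha$ and a radius $r$. Each agent fixes once the *anchor sets*

$$
X_i=\{x_i:\|x_i-x_i^0\|\le2r\},\qquad Y_i=\{z_i\in Z_i:\|z_i-z_i^0\|_\infty\le2r\}. \tag{2}
$$

In iteration $q$, it forms the multiplier estimate

$$
\hat z_i^q=\Pi_{Z_i}\big(z_i^q+\gamma c_i(x_i^q,x_{\mathcal N_i}^q)\big) \tag{3}
$$

and solves the following NLP in a step $s_i$ and a slack $t_i=(t_i^g,t_i^h)$:

$$
\begin{aligned}
\min_{s_i,t_i}\quad& f_i(x_i^q+s_i,x^q_{\mathcal N_i})+\frac{\|s_i\|^2}{2\alpha}+\sum_{j\in\mathcal N_i}\nabla_{x_i}L_j(x^q,\hat z_j^q)^\top s_i+(z_i^q)^\top t_i+\frac\gamma2\|t_i\|^2\\
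\text{s.t.}\quad& g_i(x_i^q+s_i,x^q_{\mathcal N_i})=t_i^g,\qquad h_i(x_i^q+s_i,x^q_{\mathcal N_i})\le t_i^h,\qquad x_i^q+s_i\in X_i .
\end{aligned} \tag{4}
$$

The first three terms are the local cost of [1], with the sensitivities evaluated at $\hat z^q$. The slack makes (4) feasible however the constraints are assigned to the agents.

### B. Relation to SBDP+ and its limitation

SBDP+ has no anchor sets. Small errors of many distant agents can therefore accumulate at one agent, an effect also noted for trees in [9]. The next example shows that this can cause divergence.

**Example 1.** Let $\mathcal G$ be the tree of depth $R$ in which each inner node has nine children. Let agent 1 be the root and $A$ the adjacency matrix. Take scalar variables, no constraints, and

$$
f_i=\tfrac12x_i^2-\tfrac1{14}x_i\sum_{j\in\mathcal N_i}x_j .
$$

Add $-\frac13x_1^3$ to the cost of one child of the root. The matrix $A$ is the sum of a matrix with orthogonal rows of norm at most 3 and its transpose, so $\|A\|\le6$. The Hessian at $x^*=0$ is thus $I-A/7\succeq I/7$, and all assumptions of [1, Thm. 1] hold uniformly in $R$.

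Without constraints, SBDP+ moves $x_i$ by the local step multiplied by the local Hessian and by $\alpha\in(0,1)$. Each $f_i$ is quadratic in $x_i$, so for every choice of the other parameters this gives

$$
x^{q+1}=\big((1-\alpha)I+\tfrac\alpha7A\big)x^q+\alpha(x_1^q)^2(1,0,\dots,0)^\top .
$$

Start all agents at $\epsilon_R=8(R+1)(7/9)^R$. All iterates are nonnegative, and at least $9^R$ walks of length $R$ leave the root. Hence

$$
x_1^q\ge\epsilon_R\,(9/7)^R\binom qR\alpha^R(1-\alpha)^{q-R}.
$$

Choose $q$ with $\lfloor(q+1)\alpha\rfloor=R$. Then $R$ is a mode of this binomial distribution, whose mean is below $R+1$. By Markov's inequality, the values $0,\dots,2R+1$ have total probability at least $1/2$, so the mode has probability at least $1/(4R+4)$. It follows that $x_1^q\ge2$. From then on, $x_1$ grows at least by the factor $1+\alpha$ in each iteration.

SBDP+ therefore diverges for every admissible tuning, although $\|x^0-x^*\|_{\max}=\epsilon_R\to0$ as $R\to\infty$.

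### C. Primal-dual update

After solving (4), agent $i$ sets

$$
x_i^{q+1}=x_i^q+s_i^q,\qquad z_i^{q+1}=\Pi_{Y_i}\Big(z_i^q+\frac\alpha\gamma(\hat z_i^q-z_i^q)\Big). \tag{5}
$$

The projection is a componentwise clipping. All iterates lie in $\mathcal P:=X\times Y$, where $X=\prod_iX_i$ and $Y=\prod_iY_i$. We write (3)–(5) as $p^{q+1}=T(p^q)$.

### D. Distributed optimization algorithm

**Algorithm 1** (anchored SBDP for agent $i$)

0. Choose $\gamma,\alpha,r$ and $p_i^0$, form the sets (2), send $x_i^0$ to the neighbors, and set $q=0$.
1. Compute $\hat z_i^q$ from (3) and send $\nabla_{x_j}L_i(x^q,\hat z_i^q)$ to each $j\in\mathcal N_i$.
2. Solve (4) and apply (5).
3. Send $x_i^{q+1}$ to the neighbors, increase $q$, and return to Step 1.

One iteration uses two exchanges and $\sum_i2n_i|\mathcal N_i|$ floats, as does [1, Alg. 1].

## IV. Algorithmic Analysis

### A. Preliminaries and optimality conditions

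Fix a KKT point $p^*=(x^*,z^*)$, that is,

$$
\nabla_xL(x^*,z^*)=0,\qquad z^*\in Z,\qquad c(x^*)\in N_Z(z^*).
$$

Let $H=\nabla^2_{xx}L(x^*,z^*)$, and let $J$ be the Jacobian of $c$ at $x^*$.

**Assumption 1.** There are $\Delta\ge2$, $\ell\ge1$ and $\delta\in(0,1]$ with the following properties. Each agent has at most $\Delta$ neighbors and at most $\Delta$ constraints, and $\|z^*\|_\infty\le\ell$. On the set $\|x-x^*\|_{\max}\le\delta$, the Hessians of all $f_i$ and $[c]_k$ exist, have norm at most $\ell$ and are $\ell$-Lipschitz, and $\|\nabla[c]_k\|\le\ell$.

Every NLP considered in [1] satisfies Assumption 1, which only names its local constants.

Let $\mathcal A=\{k:[c(x^*)]_k=0\}$. Let $\mathcal S\subset\mathcal A$ consist of the equalities and of the inequalities with $[z^*]_k\ge\delta$. Define $\pi(v)\ge0$ by

$$
\pi(v)^2=\sum_{k\in\mathcal S}[Jv]_k^2+\sum_{k\in\mathcal A\setminus\mathcal S}\max\{[Jv]_k,0\}^2 .
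$$

**Assumption 2 (SOSC).** There are $m\in(0,1]$ and $\gamma_0\ge0$ such that

$$
v^\top Hv+\gamma_0\,\pi(v)^2\ge m\|v\|^2\quad\text{for all }v. \tag{6}
$$

If $\delta$ is at most the smallest positive inequality multiplier, then $\{\pi=0\}$ is the critical cone. In that case Assumption 2 is equivalent to the ordinary SOSC, namely $v^\top Hv>0$ for all critical $v\ne0$. One direction is immediate. For the other, suppose that (6) fails with $\gamma_0=1/m=t$ at a unit vector $v_t$ for each $t\in\mathbb N$. Then any limit point $v$ satisfies $\pi(v)=0$ and $v^\top Hv\le0$. The hypothesis $H\succ0$ of [1, Thm. 1] is the case $\gamma_0=0$.

The rate involves one more constant. Let $\Sigma$ be the diagonal matrix with entries $\min\{1,|[c(x^*)]_k|\}$, and let $K=[J,\ \Sigma]$. We call $\sigma\in(0,1]$ a *conditioning constant* if every nonempty linearly independent set of rows of $K$ has smallest singular value at least $\sigma$. There are finitely many such sets, so a conditioning constant always exists. Under the LICQ, $K$ has full row rank and one may take $\sigma=\min\{1,\sigma_{\min}(K)\}$.

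### B. Local convergence

Let $\kappa\in(0,1)$ be a sufficiently small constant that depends only on $(\Delta,\ell)$. We require

$$
\gamma\ge\max\{1,4\gamma_0\},\qquad 0<r\le\frac{\kappa\min\{m,\delta\}}\gamma,\qquad 0<\alpha\le\frac{\kappa m}{\gamma^2},\qquad \|p^0-p^*\|_{\max}\le r, \tag{7}
$$

and define the temporal and spatial rates

$$
\theta=1-\frac{\kappa\alpha m\sigma^2}\gamma,\qquad \tau=\frac{\kappa m\sigma}\gamma. \tag{8}
$$

A positive weight vector $w$ is *admissible* if $w_i\le\exp(\tau)w_j$ whenever $i$ and $j$ are neighbors. We write $\langle v,v'\rangle_w=\sum_iw_i^2v_i^\top v_i'$, with norm $\|\cdot\|_w$. The multipliers available to the algorithm form the polytope

$$
\Lambda:=\{\bar z\in Y:(x^*,\bar z)\text{ is a KKT point}\}=\{\bar z\in Y:K^\top(\bar z-z^*)=0\},
$$

which contains $z^*$. For $p\in\mathcal P$ and $\hat z=\Pi_Z(z+\gamma c(x))$, we abbreviate

$$
e=x-x^*,\qquad u=(\hat z-z)/\gamma,\qquad b=J^\top(z-z^*),\qquad G=\nabla_xL(x,\hat z),
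$$

$$
F^2=\|e\|_w^2+\gamma^2\|u\|_w^2,\qquad E^2=F^2+\|b\|_w^2 .
$$

From now on, $C$ denotes constants that depend only on $(\Delta,\ell)$ and may change between occurrences. The next three lemmas hold under Assumptions 1 and 2 and (7), for every $p\in\mathcal P$ and every admissible $w$. The first shows that $T$ is well defined on all of $\mathcal P$.

**Lemma 1.** *Each NLP (4) has a unique minimizer. It satisfies $s_i=-\alpha(G_i+\zeta_i+\nu_i)$ with*

$$
\nu_i\in N_{X_i}(x_i+s_i),\qquad \|s_i\|\le2\alpha\|G_i\|,\qquad \|\zeta_i\|\le C\gamma\|s_i\| .
$$

*Proof:* See Appendix B.

The second lemma takes the place of the LICQ.

**Lemma 2.** $\min_{\bar z\in\Lambda}\|z-\bar z\|_w\le CE/\sigma$.

*Proof:* See Appendix C.

Without SC, the operator $T$ need not be differentiable at $p^*$. The eigenvalue analysis of [1] is therefore replaced by an inequality.

**Lemma 3.** *If $\bar z$ attains the minimum in Lemma 2, then*

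$$
Q:=\langle G,e\rangle_w-\langle u,z-\bar z\rangle_w\ \ge\ \frac m{2\gamma}F^2-\frac{C\tau^2}{m\sigma^2}E^2 .
$$

*Proof:* See Appendix D.

**Theorem 1.** *There are $\kappa,C_0>0$, depending only on $(\Delta,\ell)$, such that the following holds under Assumptions 1 and 2 and conditions (7).*

*i) The iterates of Algorithm 1 converge to a KKT point $(x^*,z^\infty)$, and*

$$
\sum_{q=0}^\infty\Big(\|x^q-x^*\|^2+\|\nabla_xL(x^q,\hat z^q)\|^2+\|\hat z^q-z^q\|^2\Big)\le\frac{C_0\gamma}{\alpha m}\|p^0-p^*\|^2 . \tag{9}
$$

*ii) For each admissible $w$, there is an inner-product norm $|\cdot|_w$ with $\frac12\|\cdot\|_w^2\le|\cdot|_w^2\le\frac32\|\cdot\|_w^2$ in which the distance $D_w$ to $\{x^*\}\times\Lambda$ decreases Q-linearly:*

$$
D_w(T(p))\le\theta\,D_w(p)\quad\text{for all }p\in\mathcal P. \tag{10}
$$

*iii) For each agent $j$, let $\varepsilon_j=\big(\sum_i\exp(-2\tau d_{ij})\|p_i^0-p_i^*\|^2\big)^{1/2}$. Then*

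$$
\|x_j^q-x_j^*\|\le2\theta^q\varepsilon_j,\qquad \|z_j^q-z_j^\infty\|\le\frac{C_0\gamma}{m\sigma^2}\,\theta^q\varepsilon_j . \tag{11}
$$

*Proof:* See Appendix E.

Under the hypotheses of [1, Thm. 1] or [1, Thm. 2], we have $\Lambda=\{z^*\}$. Statement ii) with $w\equiv1$ then gives, for Algorithm 1, the Q-linear and R-linear convergence asserted there. Neither $M$ nor $\sigma$ appears in (7). Moreover, (9) divided by $M$ bounds the accumulated mean-square error per agent independently of $M$ and $\sigma$.

To express the accuracy of the worst agent, define

$$
\Gamma_\tau=\max_j\Big(\sum_i\exp(-2\tau d_{ij})\Big)^{1/2}\le\sqrt M .
$$

**Corollary 1.** *Under the conditions of Theorem 1, $\|x^q-x^*\|_{\max}\le\epsilon$ whenever $q\ge(1-\theta)^{-1}\ln(2\Gamma_\tau r/\epsilon)$.*

*Proof:* Insert $\varepsilon_j\le\Gamma_\tau r$ into (11). ∎

### C. Choice of the parameters

By (7), one first chooses $\gamma$ from the second-order condition and then $r$ and $\alpha$. If $H\succ0$, then $\gamma=1$ is admissible. No estimate of $\sigma$ is needed, and one parameter choice serves all networks with the same $(\Delta,\ell,\delta,m,\gamma_0)$. For indefinite $H$, the constant $\gamma_0$ does reflect how well the constraints control the directions of negative curvature.

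**Remark 1.** A radius of order $m$ cannot be improved even for one agent. The function $\frac m2x^2-\frac13x^3$ has a second stationary point at distance $m$ from its local minimizer, and the iteration stalls there.

## V. Extensions and Limits

### A. Inexact solves and faulty agents

Since (10) holds on all of $\mathcal P$, perturbations need not be small as long as the anchor sets are respected.

**Theorem 2.** *Under the conditions of Theorem 1, let $w$ be admissible and let $p^0,p^1,\dots$ be any sequence in $\mathcal P$. Then, for $q\ge1$,*

$$
\|x^q-x^*\|_w\le2\theta^q\|p^0-p^*\|_w+\frac2{1-\theta}\max_{t<q}\|p^{t+1}-T(p^t)\|_w .
$$

*Proof:* See Appendix F.

This covers inexact local minimization, which [1] leaves for future work. It also allows some agents to be badly initialized or to ignore the algorithm.

**Corollary 2.** *Let the agents in $\mathcal F\subset\mathcal V$ start anywhere and send arbitrary messages. Let the others run Algorithm 1, keeping their iterate whenever a step is undefined. Assume the conditions of Theorem 1, with $\|p_i^0-p_i^*\|\le r$ required only for $i\notin\mathcal F$. Then, for $j\notin\mathcal F$,*

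$$
\|x_j^q-x_j^*\|\le2\theta^q\Gamma_\tau r+\frac{Cr}{1-\theta}\Big(\sum_{i\in\mathcal F}\exp(-2\tau d_{ij})\Big)^{1/2}.
$$

*Proof:* See Appendix F.

### B. The dependence on the graph is necessary

The graph enters Corollary 1 only through $\Delta$ and $\ln\Gamma_\tau$. A term of this kind is unavoidable. Consider any deterministic method in which each agent knows the graph, the problem constants, its own functions and its own initial guess. Local computation and message lengths are unrestricted.

**Theorem 3.** *Let $\mathcal G$ have degree at most $\Delta$, and let $\sigma\in(0,\frac12]$ and $r\in(0,1]$. There are two quadratic programs on $\mathcal G$ with conditioning constant $\sigma$ and $\|p^*\|_{\max}\le r$ that satisfy Assumptions 1 and 2 with $\ell=2$, $\delta=m=1$ and $\gamma_0=0$, and have the following property. Every method that starts from $p^0=0$ and uses fewer than $\log_\Delta(\sigma\Gamma_{3\sigma}^2)$ exchanges has an error $\|x-x^*\|_{\max}\ge\sigma r/2$ on one of them.*

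*Proof:* See Appendix G.

For a family of graphs of degree at most $\Delta$, let $N(R)$ be the largest number of nodes in a ball of radius $R$. Its growth rate is $\omega=\limsup_{R\to\infty}R^{-1}\ln N(R)$. We have

$$
\sup_R\,\exp(-2\tau R)N(R)\le\sup_{\mathcal G}\Gamma_\tau^2\le\sum_{R\ge0}\exp(-2\tau R)N(R),
$$

so $\Gamma_\tau$ is bounded on the family if $\omega<2\tau$ and unbounded if $\omega>2\tau$.

For the problem constants of Theorem 3, Algorithm 1 with $\gamma=1$ therefore reaches any agent-wise accuracy in a number of exchanges independent of $M$ if $\omega<2\kappa\sigma$. No method does so if $\omega>6\sigma$. The tolerated growth rate is thus optimal in $\sigma$ up to a factor that depends only on $\Delta$.

### C. Summary of convergence results

| Method | Assumptions | Exchanges per iteration | Guaranteed region |
|---|---|---|---|
| SBDP+ [1, Thm. 1] | $H\succ0$, SC, LICQ, CCD | 2 | Euclidean ball |
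| SBDP+ [1, Thm. 2] | SOSC, SC, LICQ, CCD | 3 | Euclidean ball |
| Algorithm 1 | SOSC | 2 | one ball per agent, with radius independent of $M$ |

## VI. Illustrative Examples

The following examples are analytical.

**Example 1 (cont.).** The assumptions hold for all depths with $\Delta=10$, $\ell=4$, $\delta=1$, $m=1/7$ and $\gamma_0=0$. For all large $R$, Algorithm 1 with one fixed tuning converges from the points at which SBDP+ diverges.

**Example 2.** Minimize $x_1^2+x_2^2+4x_1x_2$ subject to $-x_1\le0$, $-x_2\le0$ and $x_1x_2\le0$. At $x^*=0$, the multipliers are $(0,0,t)$ with $t\ge0$. The LICQ fails, and SC and the strong SOSC fail for every multiplier. Nevertheless, (6) holds at $z^*=0$ with $m=1$ and $\gamma_0=16$. This is clear if $v_1v_2\ge0$. If $v_1<0<v_2$, it follows from $8v_1v_2\ge-16v_1^2-v_2^2$, and the remaining case is symmetric. Theorem 1 applies with $\sigma=1$.

**Example 3.** Minimize $\frac12\|x\|^2$ subject to the flow balances $\sum_{j\in\mathcal N_i}\sin(x_i-x_j)=0$, $i\in\mathcal V$. At $p^*=0$, we have $H=I$, and $J$ is the graph Laplacian. The LICQ fails, and $\sigma$ tends to zero on growing grids. Since $m=1$ and $\gamma_0=0$, the same radius, step size and bound (9) still apply to all graphs of degree at most $\Delta$.

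## VII. Conclusion

Anchored SBDP converges linearly under the ordinary SOSC, at the communication cost of SBDP+. The initial accuracy it requires of each agent does not depend on the size of the network, and the effect of errors decays with distance.

The result remains local, and the method needs an a priori bound $r$ on the initial error. We do not claim that the rate $\theta$ is optimal. Acceleration, adaptive anchor sets and a numerical study are left open.

## Appendix

The constant $\kappa$ is decreased finitely many times below, each time depending only on $(\Delta,\ell)$. The constants $C$ do not depend on $\kappa$.

### A. Elementary estimates

Let $W$ multiply the block of agent $i$ by $w_i$. Suppose that a block matrix $B$ satisfies $\|B_{ij}\|\le\beta$, and $B_{ij}=0$ for $d_{ij}>2$. Each block row and column has at most $1+\Delta^2$ nonzero blocks, and on these $|w_i/w_j-1|\le\exp(2\tau)-1\le7\tau$. Hence

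$$
\|WBW^{-1}\|\le C\beta,\qquad \|WBW^{-1}-B\|\le C\beta\tau. \tag{12}
$$

This applies to $H$, $J$ and $J^\top$ with $\beta=C$.

Let $p\in\mathcal P$. Then $\|e\|_{\max}\le3r$ and $\|z-z^*\|_\infty\le3r$, where $3r\le\delta/2$ for small $\kappa$. Put $a=c(x)-c(x^*)$ and $e_{[i]}=(e_i,e_{\mathcal N_i})$. Taylor's theorem and the degree bound give

$$
\|a_i\|\le C\|e_{[i]}\|,\qquad \|(a-Je)_i\|\le C\|e_{[i]}\|^2,\qquad \sum_iw_i^2\|e_{[i]}\|^2\le C\|e\|_w^2. \tag{13}
$$

Each $\bar z\in\Lambda$ satisfies $\bar z=\Pi_Z(\bar z+\gamma c(x^*))$. Since projections are nonexpansive,

$$
\|\hat z_i-\bar z_i\|\le\|z_i-\bar z_i\|+\gamma\|a_i\|\le C\gamma r. \tag{14}
$$

Taking $\bar z=z^*$ shows that $\|\hat z\|_{\max}\le C$.

For equalities, $[u]_k=[c(x)]_k$. For inequalities, $[u]_k=\max\{[c(x)]_k,-[z]_k/\gamma\}$. For an inequality in $\mathcal S$ and small $\kappa$, we have $[z+\gamma c(x)]_k\ge\delta-C\gamma r\ge0$. Therefore

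$$
[u]_k=[a]_k\quad(k\in\mathcal S),\qquad [u]_k\ge[a]_k\quad(k\in\mathcal A). \tag{15}
$$

Finally, $\nabla_xL(x^*,\hat z)=J^\top(\hat z-\bar z)=b+\gamma J^\top u$ for every $\bar z\in\Lambda$. Thus

$$
G=He+J^\top(\hat z-\bar z)+\tilde He,\qquad \tilde H=\int_0^1\big(\nabla_{xx}^2L(x^*+te,\hat z)-H\big)\,dt. \tag{16}
$$

By Assumption 1 and (14), the estimate (12) applies to $\tilde H$ with $\beta=C\gamma r$. Consequently,

$$
\|\tilde He\|_w\le C\gamma r\|e\|_w,\qquad \|G-b\|_w\le CF,\qquad \|G\|_w\le CE. \tag{17}
$$

### B. Proof of Lemma 1

For fixed $s_i$, the optimal slack in (4) is unique and is found componentwise. Up to a constant, eliminating it leaves the minimization of $\phi_i(s_i)+\|s_i\|^2/(2\alpha)$ over $X_i-x_i$, where

$$
\phi_i(s_i)=f_i(x')+\frac1{2\gamma}\big\|\Pi_{Z_i}(z_i+\gamma c_i(x'))\big\|^2+\sum_{j\in\mathcal N_i}\nabla_{x_i}L_j(x,\hat z_j)^\top s_i
$$

and $x'$ is $x$ with $x_i$ replaced by $x_i+s_i$.

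The gradient of the first two terms is $\nabla_{x_i}L_i(x',\hat z_i')$ with $\hat z_i'=\Pi_{Z_i}(z_i+\gamma c_i(x'))$. Since $(x',z)\in\mathcal P$, the vector $\hat z_i'$ is bounded by $C$, and it is $C\gamma$-Lipschitz in $s_i$. Hence $\nabla\phi_i$ is $C\gamma$-Lipschitz, with $\nabla\phi_i(0)=G_i$.

For small $\kappa$ we have $C\gamma\alpha\le1/2$, so the reduced problem is strongly convex on a compact ball. Its optimality condition is the asserted identity with $\zeta_i=\nabla\phi_i(s_i)-\nabla\phi_i(0)$. Since $x_i\in X_i$, we have $\nu_i^\top s_i\ge0$. Multiplying the identity by $s_i$ gives $\|s_i\|^2\le\alpha\|G_i\|\|s_i\|+\frac12\|s_i\|^2$, which is the remaining bound. ∎

### C. Proof of Lemma 2

We first prove the required form of Hoffman's bound [15]. Let every linearly independent set of columns of a matrix $A$ have smallest singular value at least $\sigma'$. Let $\mathcal B$ be a box, let $v,v^*\in\mathcal B$, and let $\bar v$ be the projection of $v$ onto $\{v'\in\mathcal B:Av'=Av^*\}$. We claim that

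$$
\|v-\bar v\|\le\|A(v-v^*)\|/\sigma'. \tag{18}
$$

This is trivial for $A=0$. Otherwise, optimality gives $y:=v-\bar v=A^\top\xi+n$ with $n\in N_{\mathcal B}(\bar v)$. Choose such a representation in which the support $I$ of $n$ is smallest.

No nonzero vector in the range of $A^\top$ is supported in $I$. Indeed, subtracting a suitable multiple of it from $n$ would remove a component without reversing any sign, contrary to minimality. The columns of $A$ outside $I$ therefore span the range of $A$, and they contain a basis $A_S$ of it.

We may take $\xi$ in this range. Since $n$ vanishes on $S$, we obtain $\|y\|\ge\|A_S^\top\xi\|\ge\sigma'\|\xi\|$. Together with $n^\top y\le0$, this gives

$$
\|y\|^2\le\xi^\top Ay\le\|y\|\,\|Ay\|/\sigma',
$$

which proves (18).

Apply (18) to $A=WK^\top W^{-1}$, $\mathcal B=WY$, $v=Wz$ and $v^*=Wz^*$. Diagonal scaling does not change which sets of columns are independent. By (12), $\|A-K^\top\|\le C\tau\le\sigma/2$ for small $\kappa$. We may thus take $\sigma'=\sigma/2$. Since $\Sigma z^*=0$,

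$$
\min_{\bar z\in\Lambda}\|z-\bar z\|_w\le\frac2\sigma\big(\|b\|_w+\|\Sigma z\|_w\big).
$$

Only indices $k\notin\mathcal A$ contribute to $\Sigma z$, and for these $0\le[z]_k\le3r\le1$. There are two cases.

- If $[u]_k=-[z]_k/\gamma$, then $[\Sigma z]_k\le\gamma|[u]_k|$.
- Otherwise $[u]_k=[c(x^*)]_k+[a]_k$, and $[\Sigma z]_k\le|[c(x^*)]_k|\le|[u]_k|+|[a]_k|$.

By (13), $\|\Sigma z\|_w\le\gamma\|u\|_w+C\|e\|_w\le CF$, and the lemma follows. ∎

### D. Proof of Lemma 3

Put $y=\hat z-\bar z$ and $v=We$. By (12), (16) and (17),

$$
\langle G,e\rangle_w\ge v^\top Hv+\langle y,Je\rangle_w-C(\tau+\gamma r)\|e\|_w^2-C\tau\|y\|_w\|e\|_w .
$$

The agent-wise bound (14) and (13) give

$$
|\langle y,Je-a\rangle_w|\le C\gamma r\sum_iw_i^2\|e_{[i]}\|^2\le C\gamma r\|e\|_w^2 .
$$

This estimate involves neither $M$ nor $\sigma$, which is the reason the radius does not depend on them.

We have $c_i(x)-u_i\in N_{Z_i}(\hat z_i)$ by the definition of $\hat z_i$, and $c_i(x^*)\in N_{Z_i}(\bar z_i)$. Monotonicity of the normal cone yields $y_i^\top(a_i-u_i)\ge0$ for each $i$. Since $z-\bar z=y-\gamma u$,

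$$
\langle y,a\rangle_w-\langle u,z-\bar z\rangle_w=\langle y,a-u\rangle_w+\gamma\|u\|_w^2\ge\gamma\|u\|_w^2 .
$$

Combining the last three displays, we obtain

$$
Q\ge v^\top Hv+\gamma\|u\|_w^2-C(\tau+\gamma r)\|e\|_w^2-C\tau\|y\|_w\|e\|_w. \tag{19}
$$

By (12) and (13), $\|Jv-Wa\|\le C(\tau+r)\|e\|_w$. Positive weights preserve the relations (15), so

$$
\pi(v)\le\|u\|_w+C(\tau+r)\|e\|_w .
$$

Now (6) and $\gamma_0\le\gamma/4$ imply

$$
v^\top Hv\ge m\|e\|_w^2-\frac\gamma2\|u\|_w^2-C\gamma(\tau+r)^2\|e\|_w^2 .
$$

By (7) and (8), $\tau+\gamma r+\gamma(\tau+r)^2\le6\kappa m$. For small $\kappa$, inequality (19) therefore becomes

$$
Q\ge\frac{3m}4\|e\|_w^2+\frac\gamma2\|u\|_w^2-C\tau\|y\|_w\|e\|_w .
$$

Lemma 2 gives $\|y\|_w\le\|z-\bar z\|_w+\gamma\|u\|_w\le CE/\sigma$. By Young's inequality, the subtracted term is at most $\frac m4\|e\|_w^2+C\tau^2E^2/(m\sigma^2)$. Finally, $m\le1\le\gamma$ implies $\frac m2\|e\|_w^2+\frac\gamma2\|u\|_w^2\ge\frac m{2\gamma}F^2$. ∎

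### E. Proof of Theorem 1

We construct a Lyapunov function, prove that it decreases, and derive the three statements.

*Step 1: Lyapunov function.* Let $\eta=\kappa_1m/\gamma$, where $\kappa_1\in(0,1)$ depends only on $(\Delta,\ell)$ and is fixed before $\kappa$. By (12) and $\|b\|_{\max}\le Cr$, we can take $\kappa_1$ so small that

$$
\eta\|WJ^\top W^{-1}\|\le\tfrac12,\qquad \eta\|b\|_{\max}\le r\quad\text{on }\mathcal P. \tag{20}
$$

Define

$$
|(x,z)|_w^2=\|x\|_w^2+\|z\|_w^2+2\eta\langle x,J^\top z\rangle_w .
$$

The first bound in (20) gives the norm equivalence in ii). For every $\bar z\in\Lambda$ we have $J^\top(z-\bar z)=b$. Hence

$$
V(p):=D_w(p)^2=\|e\|_w^2+\min_{\bar z\in\Lambda}\|z-\bar z\|_w^2+2\eta\langle e,b\rangle_w .
$$

Let $\bar z$ attain the minimum. By Lemma 2, $V(p)\le CE^2/\sigma^2$.

*Step 2: Decrease.* Mark quantities at $T(p)$ with a plus sign, so that $e^+=e+s$ and $z^+=\Pi_Y(z+\alpha u)$. The projection acts agent by agent, and $z,\bar z\in Y$. Therefore

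$$
\|z^+-\bar z\|_w\le\|z+\alpha u-\bar z\|_w,\qquad \|b^+-b\|_w\le C\|z^+-z\|_w\le C\alpha\|u\|_w .
$$

Together with $\|e^+\|_w^2-\|e\|_w^2\le2\langle s,e^+\rangle_w$, this gives

$$
V^+-V\le2\langle s,e^++\eta b\rangle_w+2\eta\langle e^+,b^+-b\rangle_w+2\alpha\langle u,z-\bar z\rangle_w+\alpha^2\|u\|_w^2. \tag{21}
$$

By (7) and (20), the point $x_i^*-\eta b_i$ lies in $X_i$. The normal vector of Lemma 1 thus satisfies

$$
\nu_i^\top(e_i^++\eta b_i)=\nu_i^\top\big(x_i^+-(x_i^*-\eta b_i)\big)\ge0 .
$$

The anchoring therefore has a favorable sign despite the cross term. Lemma 1 and (17) also give $\|s\|_w\le C\alpha E$ and $\|\zeta\|_w\le C\gamma\alpha E$. It follows that

$$
\begin{aligned}
\langle s,e^++\eta b\rangle_w&\le-\alpha\langle G+\zeta,\ e+s+\eta b\rangle_w\\
&\le-\alpha\langle G,e\rangle_w-\alpha\eta\langle G,b\rangle_w+C\gamma\alpha^2E^2 .
\end{aligned}
$$

The second and fourth terms of (21) sum to at most $C\alpha\eta F^2+C\alpha^2E^2$. By (17),

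$$
2\langle G,b\rangle_w\ge\|b\|_w^2-\|G-b\|_w^2\ge\|b\|_w^2-CF^2 .
$$

Inserting these bounds into (21) and applying Lemma 3 yields

$$
\begin{aligned}
\frac{V^+-V}\alpha&\le-2Q-\eta\|b\|_w^2+C\eta F^2+C\gamma\alpha E^2\\
&\le-\Big(\frac m\gamma-C\eta\Big)F^2-\eta\|b\|_w^2+C\Big(\gamma\alpha+\frac{\tau^2}{m\sigma^2}\Big)E^2 ,
\end{aligned}
$$

where $C$ is independent of $\kappa_1$ and $\kappa$.

Fix $\kappa_1\le1/(C+1)$. The first two terms are then at most $-\eta E^2$. By (7) and (8), the last bracket is at most $2\kappa m/\gamma$. For $\kappa\le\kappa_1/(4C)$ we conclude that

$$
V(T(p))\le V(p)-\tfrac12\alpha\eta E^2\quad\text{for all }p\in\mathcal P. \tag{22}
$$

*Step 3: Conclusions.* Combining (22) with $V\le CE^2/\sigma^2$ and decreasing $\kappa$ once more gives

$$
V^+\le\big(1-2\kappa\alpha m\sigma^2/\gamma\big)V\le\theta^2V,
$$

which proves ii). By the norm equivalence,

$$
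\|x^q-x^*\|_w^2+\min_{\bar z\in\Lambda}\|z^q-\bar z\|_w^2\le3\theta^{2q}\|p^0-p^*\|_w^2. \tag{23}
$$

From (13) and the first inequality in (14), $\|u\|_w\le2\|z-\bar z\|_w+C\|e\|_w$. Hence

$$
\|z^{q+1}-z^q\|_w\le C\alpha\theta^q\|p^0-p^*\|_w .
$$

The multipliers thus converge to some $z^\infty$, which lies in $\Lambda$ by (23), and

$$
\|z^q-z^\infty\|_w\le\frac{C\gamma}{\kappa m\sigma^2}\,\theta^q\|p^0-p^*\|_w. \tag{24}
$$

The iterates do not depend on $w$. Taking the admissible weights $w_i=\exp(-\tau d_{ij})$ in (23) and (24) proves iii). For $w\equiv1$, each summand of (9) is at most $CE^2$ by (17). Summing (22) over $q$ then proves i). ∎

### F. Proofs of Theorem 2 and Corollary 2

The distance $D_w$ is 1-Lipschitz in the norm $|\cdot|_w$. By (10),

$$
D_w(p^{t+1})\le\theta D_w(p^t)+|p^{t+1}-T(p^t)|_w .
$$

Iterating this inequality and using the norm equivalence proves Theorem 2, with $\sqrt3$ in place of 2.

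For the corollary, let $\tilde p_i^q=p_i^q$ for $i\notin\mathcal F$ and $\tilde p_i^q=p_i^*$ for $i\in\mathcal F$. Define $\mathcal P$ and $T$ with the anchor $\tilde p^0$. Then (7) holds, and $\tilde p^q\in\mathcal P$ for all $q$.

The update of an agent involves only agents within distance two. Block $i$ of $\tilde p^{q+1}-T(\tilde p^q)$ therefore vanishes if $i$ is at distance at least three from $\mathcal F$. Every other block is bounded by the diameter of $X_i\times Y_i$, which is at most $Cr$. The degree bound and the admissibility of $w$ give

$$
\|\tilde p^{q+1}-T(\tilde p^q)\|_w^2\le Cr^2\sum_{i\in\mathcal F}w_i^2 .
$$

Theorem 2 with $w_i=\exp(-\tau d_{ij})$ completes the proof. ∎

### G. Proof of Theorem 3

Let $\varrho=1-\sigma$, so that $\varrho\ge\exp(-2\sigma)$, and write $S(j,t)=\{i:d_{ij}=t\}$. Let $(o,R)$ maximize $\varrho^t|S(j,t)|^{1/2}$ over all $(j,t)$, and call the maximum $\Theta$. Then

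$$
\Gamma_{3\sigma}^2\le\Theta^2\sum_{t\ge0}\exp(-6\sigma t)\varrho^{-2t}\le\Theta^2\sum_{t\ge0}\varrho^t=\frac{\Theta^2}\sigma\le\frac{\Delta^R}\sigma .
$$

It therefore suffices to treat methods with fewer than $R$ exchanges.

Take a breadth-first spanning tree rooted at $o$. Let $N_i$ count the nodes of $S(o,R)$ in the subtree of $i$. Set $B_{ij}=\sqrt{N_j/N_i}$ if $j$ is a child of $i$ with $N_j>0$, and $B_{ij}=0$ otherwise. The nonzero rows of $B$ are orthonormal, so $\|B\|\le1$. With $\beta=\sigma r/(2\Theta)$, consider the two programs

$$
\min_x\ \tfrac12\|x\|^2\quad\text{s.t.}\quad(I-\varrho B)x=\pm\beta\,\mathbf 1_{S(o,R)},
$$

where $\mathbf 1_{S(o,R)}$ is the indicator vector, and agent $i$ holds $\frac12x_i^2$ and row $i$. They satisfy the assumptions with the stated constants, and $\sigma_{\min}(I-\varrho B)\ge\sigma$.

For $d_{oi}<R$, the numbers $N_j$ of the children of $i$ sum to $N_i$. Substitution therefore shows that

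$$
x_i^*=\pm\beta\varrho^{R-d_{oi}}\sqrt{N_i}.
$$

If $N_i>0$, then $N_i\le|S(i,R-d_{oi})|$. The maximality of $\Theta$ gives $\|x^*\|_\infty=|x_o^*|=\sigma r/2$.

The multiplier is $z^*=-(I-\varrho B^\top)^{-1}x^*$. Each row of $B^\top$ has at most one nonzero entry, which is at most 1. Hence $\|z^*\|_\infty\le\|x^*\|_\infty/\sigma=r/2$, and so $\|p^*\|_{\max}\le r$.

The two programs differ only in data held at distance $R$ from $o$. After fewer than $R$ exchanges, agent $o$ returns the same value for both. Its two correct values differ by $\sigma r$, so one of the errors is at least $\sigma r/2$. ∎
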